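# Convergence of FOCUSS from a Single Estimate: A Short Proof

Claude

*Autonomous unpublished manuscript*

***Abstract*— We give a short proof that the FOCUSS iteration of Gorodnitsky and Rao converges to a fixed point from every starting point. It applies to any real or complex linear system, any weight exponent $l>1/2$, and any constant nonsingular diagonal *a priori* weight. The proof rests on one estimate for the distance to the solutions with a given support. Applied at a sparsest limit point, the estimate reduces global convergence to a smooth descent argument. Applied at a basic solution, it is the local convergence theorem, with order $2l$. For real data the proof is elementary. For complex data its last step uses the classical Łojasiewicz inequality. Two side assertions of the original theorem, on the descent function and on the set of fixed points, are false as stated. We give counterexamples and prove corrected versions.**

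## I. Introduction

Sparse solutions of an underdetermined system $Ax=b$ are often computed by solving a sequence of weighted minimum norm problems. In the FOCUSS algorithm of Gorodnitsky and Rao [1], the weights are the $l$th powers of the entries of the previous solution. The main theorem on this algorithm [1, Theorem 2] states that the iterates converge to a fixed point from any initialization. A companion result [1, Theorem 3] gives local convergence of order $2l$ at sparse solutions.

The difficulty lies in the entries that tend to zero. The weighted problems degenerate there, and for $l\ge1$ the natural cost tends to $-\infty$ as soon as one entry tends to zero. Decrease of the cost alone then says nothing about the other entries.

The argument in [1] is based on Zangwill's global convergence theorem [2], which concerns limit points and does not by itself give a limit. Rao and Kreutz-Delgado [3] analyzed the algorithm as a method for minimizing $\ell_p$-type costs; an inaccuracy in their proof is reported in [4, Sec. 2.2]. A regularized version was treated in [5]. In [6], the iteration was derived from an auxiliary function, and its convergence and rate were studied. Daubechies *et al.* [7] analyzed a different algorithm, with smoothed weights, under a null space property. Absil, Mahony, and Andrews [8] used the Łojasiewicz inequality to prove convergence of the whole sequence for descent methods with analytic costs. This technique was applied to re-weighted algorithms in [9], and was combined with identification of the support for re-weighted $\ell_1$ methods in [10].

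Our contribution is a short way to dispose of the vanishing entries. We combine a known bound on scaled projections with the choice of a limit point having the fewest nonzero entries. The entries outside its support must then decay at least geometrically, while the others stay away from zero. What remains is a standard smooth argument, which we give in full. Section II proves the bound on projections, and Section III derives the central estimate. Section IV states the convergence theorems and the corrections to [1]. Their proofs are completed in the Appendices.

We consider the noise-free iteration analyzed in [1]. We do not treat its regularized or cumulative variants, or the separate claim in [1] that the limit is sparse with probability one.

## II. Formulation and Minimum Norm Solutions

Consider the system

$$Ax=b,\qquad A\in\mathbb C^{m\times n},\quad b\in\mathbb C^m. \tag{1}$$

No rank condition is imposed, and all norms are 2-norms. We write $x(i)$ for the entries of $x$, $\operatorname{supp}x$ for its support, and $B^+$ for the Moore–Penrose inverse of $B$. For an index set $J$, let $A_J$ consist of the columns of $A$ indexed by $J$, and put

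$$M_J=\{x: Ax=b,\ \operatorname{supp}x\subseteq J\},\qquad V_J=\{h: Ah=0,\ \operatorname{supp}h\subseteq J\}.$$

Vectors indexed by $J$ are extended by zeros when needed.

For a positive diagonal matrix $D$ indexed by $J$, the minimizer of $y^HD^{-1}y$ subject to $A_Jy=A_Jz$ is $y=Pz$, where

$$P=DA_J^H(A_JDA_J^H)^+A_J. \tag{2}$$

The following bound goes back to Dikin (see [11]), Stewart [12], and Todd [13]. The sign argument below is essentially Stewart's. For the relation between weights and inverse weights, see also [14].

*Lemma 1:* There is a constant $\chi$, depending only on $A$, such that $\|P\|=\|D^{-1}PD\|\le\chi$ for all $J$ and $D$.

*Proof:* The norms are equal because $D^{-1}PD=P^H$. There are finitely many sets $J$, so fix one.

If the norms were unbounded, there would be matrices $D_j$, with projections $P_j$, and vectors $z_j\to0$ such that $y_j=P_jz_j$ tends to a unit vector $h$. From $A_Jy_j=A_Jz_j$ we get $A_Jh=0$. Since $D_j^{-1}y_j$ lies in the range of $A_J^H$,

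$$0=h^HD_j^{-1}y_j=\sum_{i:\,h(i)\ne0}\frac{\overline{h(i)}\,y_j(i)}{D_j(i,i)}.$$

For large $j$ every term has positive real part, a contradiction. □

## III. The FOCUSS Algorithm

### A. The Iteration

Fix a real number $l>1/2$ and a nonsingular diagonal matrix $W_a$. The algorithm is $x_{k+1}=T(x_k)$, where

$$T(x)=W(AW)^+b,\qquad W=W_a\operatorname{diag}(|x(i)|^l). \tag{3}$$

Put $c_i=|W_a(i,i)|^2$ and $d_i(x)=c_i|x(i)|^{2l}$. The identity $B^+=B^H(BB^H)^+$ gives

$$T(x)=DA^H(ADA^H)^+b,\qquad D=WW^H=\operatorname{diag}(d_i(x)). \tag{4}$$

For integer $l$, the weights $x(i)^l$ of [1, eq. (8)] give the same $D$, and hence the same iteration. The analysis in [1] takes $W_a=I$.

Let $J=\operatorname{supp}x$. Then $T(x)$ vanishes outside $J$, and $AT(x)$ is the orthogonal projection of $b$ onto the range of $A_J$. Call $x$ *admissible* if $b$ lies in this range, so that $T(x)$ solves (1). Every solution is admissible. If (1) is consistent, so is every vector without zero entries.

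For admissible $x$ we have $T(x)=Pz$ for every $z\in M_J$, with $D$ restricted to $J$ in (2). Taking $z=A_J^+b$ in Lemma 1 gives

$$\|T(x)\|\le\chi\max_J\|A_J^+b\|. \tag{5}$$

### B. The Cost Function

Still with $J=\operatorname{supp}x$, define

$$\langle y,h\rangle_x=\operatorname{Re}\sum_{i\in J}\frac{\overline{y(i)}\,h(i)}{d_i(x)}.$$

By (4),

$$\langle T(x),h\rangle_x=0\qquad\text{for all }h\in V_J. \tag{6}$$

We use the familiar cost (compare [1, eq. (9)] and [3])

$$F_J(y)=\sum_{i\in J}\frac{\phi(|y(i)|^2)}{c_i},\qquad
\phi(t)=\begin{cases}\ln t,&l=1,\\ t^{1-l}/(1-l),&l\ne1,\end{cases}$$

with $\phi(0)=-\infty$ when $l\ge1$. Since $\phi'(t)=t^{-l}$, the derivative of $F_J$ at $x$ in the direction $h$ is $2\langle x,h\rangle_x$. Concavity of $\phi$ gives the standard majorization (compare [5], [6])

$$F_J(y)-F_J(x)\le\langle y,y\rangle_x-\langle x,x\rangle_x=2\langle y,y-x\rangle_x-\langle y-x,y-x\rangle_x. \tag{7}$$

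### C. The Central Estimate

*Lemma 2:* Let $S$ be the support of a solution $z$ of (1), and let $\delta>0$. There is a constant $C$ such that

$$\operatorname{dist}(T(x),M_S)\le C\operatorname{dist}(x,M_S)^{2l} \tag{8}$$

for every $x\in\mathbb C^n$ with $|x(i)|\ge\delta$ for all $i\in S$.

*Proof:* Such an $x$ is admissible, and $y=T(x)=Pz$. With $D$ restricted to $\operatorname{supp}x$, Lemma 1 gives

$$\|D^{-1}y\|\le\chi\|D^{-1}z\|\le\frac{\chi\|z\|}{\delta^{2l}\min_i c_i}=:C_0.$$

Hence, for $i\notin S$,

$$|y(i)|\le C_0c_i|x(i)|^{2l}\le C_0c_i\operatorname{dist}(x,M_S)^{2l}.$$

Let $w$ be the part of $y$ outside $S$. The vector $Aw=Az-A(y-w)$ lies in the range of $A_S$, so $y-w+A_S^+Aw\in M_S$. Therefore $\operatorname{dist}(y,M_S)\le(1+\|A_S^+A\|)\|w\|$, and (8) follows. □

## IV. Analysis

Throughout this section, $l>1/2$ and $W_a$ is constant, diagonal, and nonsingular.

We quote one general fact about analytic functions, which is needed only for complex data.

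*Łojasiewicz Inequality [15] (see also [16]):* Let $f$ be real analytic near a point $a$ of a finite-dimensional Euclidean space, with $f(a)=0$ and $\nabla f(a)=0$. There are $\theta\in[1/2,1)$ and $C,\rho>0$ such that

$$|f(u)|^\theta\le C\|\nabla f(u)\|\qquad\text{whenever }\|u-a\|<\rho. \tag{9}$$

If the Hessian at $a$ is nonsingular, (9) holds with $\theta=1/2$ by Taylor's formula.

### A. Global Convergence

*Theorem 1:*

a) For every $x_0\in\mathbb C^n$, the sequence $x_{k+1}=T(x_k)$ converges to a fixed point of $T$. If $x_0$ is admissible, the limit and all $x_k$ with $k\ge1$ solve (1).

b) A solution $x$ with support $J$ is a fixed point if and only if it is a stationary point of $F_J$ on $M_J$. If it is not fixed, then $F_J(T(x))<F_J(x)$.

*Proof:* Given in Appendix A.

Part a) is the convergence assertion of [1, Theorem 2], extended from positive integers $l$ to all real $l>1/2$.

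That theorem also names $L(x)=\prod_i|x(i)|$ as the descent function. For the basic algorithm, where $l=1$ and $W_a=I$, this follows from b). Indeed, $F_J=2\ln L$ while all entries are nonzero, and $L$ remains zero afterwards. For general $l$ the assertion is false, and $F_J$ takes the place of $L$.

*Example 1:* Let $A=[1\ \ 4]$, $b=6$, $l=2$, and $W_a=I$. The solution $(2,1)$ is mapped to $(3,3/4)$, so $L$ increases from $2$ to $9/4$.

The same theorem describes the fixed points as the solutions with at least one zero entry. Neither inclusion holds, and [1, Corollary 3] itself allows a fixed point without zeros. The exact description is b), and Corollary 1 below recovers the statement about zero entries for stable fixed points.

*Example 2:* Let $A=[1\ \ 1\ \ 1]$, $b=3$, $l=1$, and $W_a=I$. Then $(1,1,1)$ is fixed, whereas $(2,1,0)$ is mapped to $(12/5,3/5,0)$.

The assumption that $W_a$ is diagonal cannot be dropped. If $A=[1\ \ 1]$, $b=3$, and $W_a$ exchanges the two coordinates, each step raises the positive ratio $x(1)/x(2)$ to the power $-2l$. The sequence starting at $(2,1)$ then has no limit.

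### B. Analysis of Fixed Points

*1) Sparse Solutions:* When $M_S$ is a single point, Lemma 2 gives [1, Theorem 3].

*Theorem 2:* Let $x^*$ be a solution with support $S$ such that the columns of $A_S$ are linearly independent. There are a neighborhood $\Omega$ of $x^*$ and a constant $C$ such that, for every $x_0\in\Omega$, the iterates converge to $x^*$ and satisfy

$$\|x_{k+1}-x^*\|\le C\|x_k-x^*\|^{2l}.$$

*Proof:* Given in Appendix B.

The hypothesis holds for all basic and degenerate basic solutions, which are the sparse solutions of [1]. If every $m$ columns of $A$ are independent, it holds for all solutions with at most $m$ nonzero entries.

*2) Non-sparse Solutions:* Following [1], call a solution *stable* if the algorithm converges to it from every point of some neighborhood in $\mathbb C^n$.

*Corollary 1:* Let $l\ge1$. A solution with support $S$ is stable if and only if the columns of $A_S$ are linearly independent. In particular, a stable solution has at least $n-m$ zero entries.

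*Proof:* Given in Appendix B.

### C. Relationship to Earlier Proofs

In [1], boundedness of the iterates is deferred to a partly heuristic description of the trajectories leading to saddle points. Here it is the one-line bound (5). The local theorem is obtained in [1] by a separate calculation with pseudoinverses of partitioned matrices and the matrix inversion lemma. Here it is a special case of the estimate already used for the global theorem.

We also need neither Zangwill's theorem nor continuity of $T$ at points with zero entries, and the cost is used in the convergence proof only where it is smooth. Steps i) and ii) of Appendix A show by elementary means that every limit point is fixed, which is the conclusion that arguments of Zangwill's type aim for. Step iii) supplies the further fact that there is only one limit point.

## Appendix A: Proof of Theorem 1

*Part b).* If $T(x)=x$, then (6) says that $x$ is stationary. Conversely, let $x$ be stationary and put $h=T(x)-x\in V_J$. Then $\langle x,h\rangle_x=0$ and $\langle T(x),h\rangle_x=0$, so $\langle h,h\rangle_x=0$ and $h=0$. Finally, for any solution $x$, (6) and (7) with $h=T(x)-x$ give $F_J(T(x))-F_J(x)\le-\langle h,h\rangle_x$.

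*Part a).* The residual $b-Ax_1$ is orthogonal to the columns indexed by $\operatorname{supp}x_0$. Replacing $b$ by $Ax_1$ therefore does not change $T$ on vectors supported in $\operatorname{supp}x_0$, and these include all iterates and limit points. So we may assume that $x_0$ is admissible. By (5), the $x_k$ with $k\ge1$ then form a bounded sequence of solutions. We may also assume $b\neq0$, since otherwise they all vanish.

**i) The support of the limit.** Choose a limit point $x^*$ with the fewest nonzero entries. Let $S$ be its support, let $u_k$ be the point of $M_S$ nearest to $x_k$, and put $\epsilon_k=\|x_k-u_k\|$.

There is a $\delta>0$ such that, for all large $k$,

$$\epsilon_k\le\delta\quad\Longrightarrow\quad\min_{i\in S}|x_k(i)|\ge2\delta.$$

Otherwise both $\epsilon_k$ and this minimum would tend to zero along a subsequence. That would give a limit point whose support is a proper subset of $S$.

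By Lemma 2 and $2l>1$, there is thus an $\eta\in(0,\delta]$ such that, for large $k$, the inequality $\epsilon_k\le\eta$ implies $\epsilon_{k+1}\le\epsilon_k/2$. Since $x^*\in M_S$ is a limit point, $\epsilon_k\le\eta$ occurs for arbitrarily large $k$, and it then persists. After discarding finitely many iterates, we have

$$\epsilon_k\le1,\qquad\epsilon_{k+1}\le\epsilon_k/2,\qquad |x_k(i)|,\,|u_k(i)|\ge\delta\quad(i\in S). \tag{A.1}$$

**ii) Descent on that support.** Let $f=F_S-F_S(x^*)$, regarded as a function on the real affine space $M_S$. Gradients are taken within this space. Put

$$\Delta_k=u_{k+1}-u_k\in V_S,\qquad s_k=(\|\Delta_k\|^2+\epsilon_k^2)^{1/2}.$$

All constants below are positive and independent of $k$.

By (A.1) and boundedness, the entries of $x_k$ and $u_k$ indexed by $S$ lie in a compact annulus about zero. On it, $|t|^{-2l}$ is Lipschitz and lies between two positive constants. For $h\in V_S$, (6) gives $\langle x_{k+1},h\rangle_{x_k}=0$, and this sum involves only indices in $S$. Replacing $x_k,x_{k+1}$ by $u_k,u_{k+1}$ moves each by at most $\epsilon_k$, so

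$$|\langle u_{k+1},h\rangle_{u_k}|\le C_1\epsilon_k\|h\|\qquad(h\in V_S). \tag{A.2}$$

The derivative of $f$ at $u_k$ in the direction $h$ is $2\langle u_{k+1}-\Delta_k,h\rangle_{u_k}$. Hence

$$\|\nabla f(u_k)\|\le C_2s_k. \tag{A.3}$$

From (7), and (A.2) with $h=\Delta_k$, we obtain for some $\gamma>0$

$$f(u_{k+1})-f(u_k)\le2C_1\epsilon_k\|\Delta_k\|-2\gamma\|\Delta_k\|^2\le\frac{C_1^2}{\gamma}\epsilon_k^2-\gamma\|\Delta_k\|^2.$$

Set $E_k=f(u_k)+K\epsilon_k^2$ with $K=2(\gamma+C_1^2/\gamma)$. Since $\epsilon_k^2-\epsilon_{k+1}^2\ge\epsilon_k^2/2$,

$$E_k-E_{k+1}\ge\gamma s_k^2. \tag{A.4}$$

Along a subsequence, $u_k\to x^*$ and $E_k\to0$. Therefore $E_k$ decreases to $0$ and $s_k\to0$. By (A.1) and (A.3), every limit point, including $x^*$, has support $S$ and is stationary for $f$. By b), it is a fixed point.

**iii) Uniqueness of the limit point.** We use the length argument of Łojasiewicz, in the discrete form of [8].

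The function $f$ is real analytic near $x^*$, so (9) holds with $a=x^*$. If $A$ and $b$ are real, so are the $x_k$ with $k\ge1$, and we may work in $\mathbb R^n$. The Hessian of $f$ at $x^*$ is then the negative definite form $2(1-2l)\langle h,h\rangle_{x^*}$, and (9) needs only Taylor's formula.

Suppose that $\|u_k-x^*\|<\rho$. By (9), (A.3), and $2\theta\ge1$,

$$E_k^\theta\le|f(u_k)|^\theta+K^\theta\epsilon_k^{2\theta}\le C_3s_k.$$

If $E_k>0$, concavity of $t^{1-\theta}$ and (A.4) give $E_k^{1-\theta}-E_{k+1}^{1-\theta}\ge(1-\theta)\gamma s_k^2/E_k^\theta$. Thus

$$s_k\le C_4\left(E_k^{1-\theta}-E_{k+1}^{1-\theta}\right). \tag{A.5}$$

If $E_k=0$, then $E_{k+1}=s_k=0$, and (A.5) holds as well.

Choose $j$ with $\|u_j-x^*\|+C_4E_j^{1-\theta}<\rho$. If $u_j,\dots,u_k$ lie within distance $\rho$ of $x^*$, summing (A.5) gives

$$\sum_{r=j}^k\|\Delta_r\|\le C_4E_j^{1-\theta},$$

so $u_{k+1}$ lies within distance $\rho$ too. By induction this bound holds for all $k\ge j$. Hence $u_k$ converges, necessarily to $x^*$. Since $\epsilon_k\to0$, also $x_k\to x^*$. □

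## Appendix B: Proof of Theorem 2

If $S$ is empty, then $b=0$ and $T\equiv0$. Otherwise, independence of the columns gives $M_S=\{x^*\}$. Apply Lemma 2 with $\delta=\frac12\min_{i\in S}|x^*(i)|$, and choose $r\in(0,\delta]$ with $Cr^{2l-1}\le1/2$. For $\|x-x^*\|<r$,

$$\|T(x)-x^*\|\le C\|x-x^*\|^{2l}\le\tfrac12\|x-x^*\|.$$

This ball is the required neighborhood. □

*Proof of Corollary 1:* Theorem 2 gives one direction. For the other, let $x^*$ be a solution with support $S$, and let $0\ne h\in V_S$. For small complex $t$, the function $g(t)=F_S(x^*+th)$ has Laplacian $4(1-l)\langle h,h\rangle_{x^*+th}$.

If $l>1$, the Laplacian is negative. If $l=1$, then $g$ is harmonic. It is not constant near $0$, because the rational function

$$\frac{\partial g}{\partial t}=\sum_{i\in S}\frac{h(i)}{c_i\,(x^*(i)+th(i))}$$

is asymptotic to $t^{-1}\sum_{h(i)\ne0}c_i^{-1}$ at infinity. In either case, $g$ has no local minimum at $0$.

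There are therefore solutions $x_0$ with support $S$, arbitrarily close to $x^*$, such that $F_S(x_0)<F_S(x^*)$. If the iterates from such an $x_0$ converged to $x^*$, they would all have support $S$, since supports never grow. Theorem 1b) would then give $F_S(x^*)=\lim F_S(x_k)\le F_S(x_0)$, a contradiction. □
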